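\documentclass[11pt,a4paper]{amsart}
\usepackage{amsmath,amssymb,amsthm,url}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}

\newcommand{\C}{{\mathbb C}}
\newcommand{\R}{{\mathbb R}}
\newcommand{\D}{{\overline{\mathbb D}}}
\newcommand{\bA}{{\mathbf A}}
\newcommand{\bB}{{\mathbf B}}
\newcommand{\bC}{{\mathbf C}}
\newcommand{\bH}{{\mathbf H}}
\newcommand{\calU}{{\mathcal U}}
\newcommand{\ii}{{\mathrm i}}
\newcommand{\dd}{\,{\mathrm d}}

\title[A dimension-free Crouzeix inequality]{A dimension-free Crouzeix inequality for multivariate matrix functions of low interaction order}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Crouzeix and Kressner bounded the spectral norm of a multivariate matrix function $f\{A_1,\ldots,A_d\}$ by the maximum of $|f|$ on $W(A_1)\times\cdots\times W(A_d)$, the product of the numerical ranges, and observed that the constant must be at least $2^d$. We show that the right exponent is the number of variables that interact. If $f$ is a sum of analytic terms, each depending on at most $k$ variables, then the best constant is $2^k$, for every $d\ge k$ and any number of terms. Moreover, the numerical range of $f\{A_1,\ldots,A_d\}$ is enclosed by the conformal level curve of level $2^k$ of the convex hull of the values of $f$. For matrix-valued functions this level is optimal. For functions of this type we deduce bounds, independent of $d$, on Fr\'echet derivatives and on the error of tensorized Krylov subspace methods. The base $2$ in the upper bounds comes from the recently announced complete Crouzeix inequality; the older Crouzeix-Palencia result gives $1+\sqrt2$ in its place.
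\end{abstract}

\maketitle

\section{Introduction}

Let $\bA=(A_1,\ldots,A_d)$ be a tuple of matrices $A_j\in\C^{n_j\times n_j}$. We write
\[
 W_j=W(A_j)=\{v^*A_jv:\ \|v\|_2=1\},\qquad W=W_1\times\cdots\times W_d
\]
for their numerical ranges and the product of these sets. Given a scalar or matrix-valued function $F$ that is analytic near $W$, set
\begin{equation}\label{eq:def}
 F\{\bA\}=\frac{1}{(2\pi\ii)^d}\oint_{\Gamma_1}\!\cdots\oint_{\Gamma_d}
 F(x)\otimes(x_dI-A_d)^{-1}\otimes\cdots\otimes(x_1I-A_1)^{-1}\dd x,
\end{equation}
where $\Gamma_j$ bounds a small convex neighborhood of $W_j$. Let $\|F\|_E$ be the maximum of the spectral norm $\|F(x)\|_2$ over a compact set $E$. Crouzeix and Kressner~\cite{CK} proved
\begin{equation}\label{eq:ck}
 \|F\{\bA\}\|_2\le K^d\,\|F\|_W,
\end{equation}
where $K$ is any constant that works for $d=1$ and matrix-valued $F$. They used $K=1+\sqrt2$, due to Crouzeix and Palencia~\cite{CP}, and noted that the factor in~\eqref{eq:ck} cannot be smaller than $2^d$. By the complete Crouzeix inequality, recently announced in~\cite{OpenAI}, one can take $K=2$. The dependence on $d$ is thus settled, and~\eqref{eq:ck} says very little when $d$ is large. In this work we ask whether the number of variables is really what causes the growth.

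Functions of many variables often couple only a few of them at a time. For example, $f(x)=x_1x_2+x_2x_3+x_1x_3^2$ yields
\[
 f\{\bA\}=I\otimes A_2\otimes A_1+A_3\otimes A_2\otimes I+A_3^2\otimes I\otimes A_1.
\]
Given a nonempty family $\calU$ of subsets of $\{1,\ldots,d\}$, we call $F$ \emph{subordinate to $\calU$} if
\begin{equation}\label{eq:order}
 F=\sum_{u\in\calU}F_u,
\end{equation}
where each $F_u$ is analytic near $W$ and depends only on the variables $x_j$ with $j\in u$. If $\calU$ can be chosen to consist of sets with at most $k$ elements, we say that $F$ has \emph{(interaction) order at most $k$}. This covers all polynomials of total degree at most $k$, but it places no restriction on the degree. In high-dimensional integration, an approximate version of this notion is known as the superposition dimension~\cite{CMO}.

Our main result (see Theorem~\ref{thm:main}) is that every $F$ of order at most $k$ satisfies
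\begin{equation}\label{eq:main}
 \|F\{\bA\}\|_2\le 2^k\,\|F\|_W,
\end{equation}
regardless of $d$. The constant is optimal for all $d\ge k$, already for scalar functions. Indeed, the numerical range of
\begin{equation}\label{eq:N}
 N=\begin{bmatrix}0&2\\0&0\end{bmatrix}
\end{equation}
is the closed unit disc $\D$, and equality holds for $A_1=\cdots=A_d=N$ and $f(x)=x_1\cdots x_k$.

The point of~\eqref{eq:main} is that it involves only the norm of the sum in~\eqref{eq:order}. Applying~\eqref{eq:ck} term by term gives $2^k\sum_u\|F_u\|_W$, which ignores all cancellation. For instance, let $d=2n$, $W=\D^d$, and $f(x)=\sum_{p,q=1}^n e^{2\pi\ii pq/n}x_px_{n+q}$. The coefficient matrix has norm $\sqrt n$, so $\|f\|_W\le n^{3/2}$. The termwise bound is $4n^2$, whereas~\eqref{eq:main} gives $4n^{3/2}$.

Section~\ref{sec:extension} deals with functions of high order that are approximated by, or composed with, functions of low order. Sections~\ref{sec:derivatives} and~\ref{sec:krylov} contain applications to Fr\'echet derivatives and Krylov subspace methods.

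\subsubsection*{Related work}
Crouzeix's conjecture, which is the scalar case of~\eqref{eq:ck} with $d=1$ and $K=2$, was proved by Jin~\cite{Jin} and by Lorist and Schwenninger~\cite{LS}. We need the matrix-valued statement from the preprint~\cite{OpenAI}. It enters only through~\eqref{eq:kappa} below. A reader who prefers to rely on~\cite{CP,CK} can replace $2^k$ by $(1+\sqrt2)^k$ in all upper bounds, and the constant $2$ in~\eqref{eq:composition} by $1+\sqrt2$.

Two cases were known in which the exponent in~\eqref{eq:ck} can be lowered. Normal matrices $A_j$ do not contribute to it, and functions of a sum of the variables obey the univariate bound by a result of Starke~\cite{Starke}; see~\cite{CK} for both. We are not aware of an earlier bound in terms of $\|F\|_W$ that exploits the order of $F$.

Dimension-free inequalities with constants of the form $C^k$ have been obtained in other settings. They include the discretization of the uniform norm for polynomials of low degree~\cite{BKSVZ} or small support size~\cite{DGMMM}, and the comparison of a local Hamiltonian with its values on product states~\cite{BSVZ}. These works control tensor products of linear functionals or maps by means of polynomial extrapolation. For general functionals of norm $2$ the best base is $2+\sqrt3$; see the comment after Lemma~\ref{lem:measures}. To reach the base $2$, we use that $G\mapsto G(A_j)$ is multiplicative, by way of Paulsen's similarity theorem~\cite{Paulsen}. We combine it with Bernstein's classical growth estimate for functions of exponential type. Conjugating local operators by matrix exponentials is a familiar device in many-body theory; see, e.g.,~\cite{AKL}.

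\section{Estimates for similarity transformations and exponential sums}

For a square matrix $A$, let $\kappa(A)$ be the smallest constant such that $\|G(A)\|_2\le\kappa(A)\|G\|_{W(A)}$ holds for all matrix polynomials $G$ of all sizes. Here $G(A)$ is given by~\eqref{eq:def} with $d=1$. The complete Crouzeix inequality~\cite{OpenAI} asserts that
\begin{equation}\label{eq:kappa}
 \kappa(A)\le2 .
\end{equation}
Clearly $\kappa(A)\ge1$, with equality if $A$ is normal.

\begin{lemma}\label{lem:paulsen}
There is a Hermitian matrix $X$ with eigenvalues in $[0,\log\kappa(A)]$ such that $C=e^{X}Ae^{-X}$ satisfies $\|G(C)\|_2\le\|G\|_{W(A)}$ for every matrix-valued function $G$ analytic near $W(A)$.
\end{lemma}
\begin{proof}
Paulsen's theorem~\cite[Theorem 9.1]{Paulsen} states that, for a unital completely bounded homomorphism $\theta$ from a unital operator algebra to the operators on a Hilbert space, there is an invertible $S$ with $\|S\|\,\|S^{-1}\|=\|\theta\|_{\mathrm{cb}}$ for which $S\theta(\cdot)S^{-1}$ is completely contractive. We apply it to $\theta(p)=p(A)$, defined on the polynomials viewed as continuous functions on $W(A)$. Then $\|\theta\|_{\mathrm{cb}}=\kappa(A)$. Dropping the unitary polar factor of $S$ and rescaling, we may assume that $S$ is positive definite with smallest eigenvalue $1$. Thus $X=\log S$ has the stated properties for polynomial $G$. Since $W(A)$ is convex and contains the eigenvalues of $C$, Runge's theorem gives the general case.
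\end{proof}

From now on, $X_j$ and $C_j$ denote the matrices that Lemma~\ref{lem:paulsen} associates with $A_j$, and $\bC=(C_1,\ldots,C_d)$.

\begin{lemma}\label{lem:contractive}
Let $F$ be analytic near $W$. Then $\|F\{\bC\}\|_2\le\|F\|_W$. If $F$ is square and a compact convex set $\Lambda$ contains $W(F(x))$ for all $x\in W$, then $W(F\{\bC\})\subset\Lambda$.
\end{lemma}
\begin{proof}
As in~\cite{CK}, we treat one variable at a time. The function $G(x_1)=F(x_1,\cdot)\{C_2,\ldots,C_d\}$ is analytic near $W_1$, and $F\{\bC\}=G(C_1)$. Hence $\|F\{\bC\}\|_2\le\|G\|_{W_1}$, and the first claim follows by induction on $d$.

For the second claim, let $\{w:\operatorname{Re}(\alpha w+\beta)\le0\}$ be any half-plane containing $\Lambda$, and put $M=\alpha F+\beta I$. Then $M+M^*$ is negative semidefinite on $W$. For $s>0$ and a unit vector $v$, the first claim gives
\[
 1+2s\operatorname{Re}\,v^*M\{\bC\}v\le\|I+sM\{\bC\}\|_2^2\le\|I+sM\|_W^2\le1+s^2\|M\|_W^2 .
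\]
Letting $s\to0$ shows that $v^*F\{\bC\}v$ lies in the half-plane.
\end{proof}

Now let $\Lambda\subset\C$ be a compact convex set with more than one point. Let $\Phi$ map the complement of $\Lambda$ conformally onto $\{|w|>1\}$, with $\Phi(\infty)=\infty$. For $R\ge1$ we define the level set
\[
 \Lambda_R=\Lambda\cup\{w\notin\Lambda:\ |\Phi(w)|\le R\}.
\]
If $\Lambda$ is a disc, then $\Lambda_R$ is the concentric disc with $R$ times its radius. If $\Lambda$ is a segment, the sets $\Lambda_R$ are the Bernstein ellipses.

By an \emph{exponential sum of type $\sigma$} we mean a finite sum $\varphi(t)=\sum_l c_le^{\ii\omega_lt}$ with $c_l\in\C$ and real frequencies $|\omega_l|\le\sigma$. The next lemma is a variant of the classical estimates of Bernstein and Bernstein-Walsh; see~\cite{Boas,Ransford}.

\begin{lemma}\label{lem:bernstein}
Let $\varphi$ be an exponential sum of type $\sigma$. If $\varphi(\R)\subset\Lambda$, then $\varphi(\ii)\in\Lambda_{e^\sigma}$. In particular, $|\varphi(\ii)|\le e^\sigma\sup_{t\in\R}|\varphi(t)|$.
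\end{lemma}
\begin{proof}
Let $\gamma=\log|\Phi|$ outside $\Lambda$ and $\gamma=0$ on $\Lambda$. This function is continuous and subharmonic on $\C$, and $\gamma(w)\le\log^+|w|+\text{const}$. It follows that
\[
 h(t)=\gamma(\varphi(t))-\sigma\operatorname{Im}t
\]
is continuous and subharmonic, and it vanishes on $\R$. In the upper half-plane we have $|\varphi(t)|\le e^{\sigma\operatorname{Im}t}\sum_l|c_l|$, so $h$ is bounded above there. The Phragm\'en-Lindel\"of principle yields $h(\ii)\le0$, that is, $\gamma(\varphi(\ii))\le\sigma$. For the last claim, let $\Lambda$ be a disc centered at $0$.
\end{proof}

\section{Norm estimate for functions of low order}

We determine the best constant for each individual tuple $\bA$ and each pattern $\calU$ of interactions. It is given by
\[
 \kappa_\calU=\max_{u\in\calU}\ \prod_{j\in u}\kappa(A_j).
\]
The idea is to join $A_j$ to $C_j$ by the analytic family
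\[
 A_j(t)=e^{\ii tX_j}C_je^{-\ii tX_j},\qquad \bA(t)=(A_1(t),\ldots,A_d(t)),\qquad t\in\C .
\]
Note that $\bA(\ii)=\bA$. Moreover, $A_j(t)$ has the same eigenvalues as $A_j$, so $F\{\bA(t)\}$ is defined by~\eqref{eq:def} with contours that do not depend on $t$.

\begin{lemma}\label{lem:family}
Let $F$ be subordinate to $\calU$.
\begin{enumerate}
\item[(a)] For real $t$, there are unitary matrices $Q,Q'$ with $F\{\bA(t)\}=QF\{\bC\}Q'$. If $F$ is square, then $Q'=Q^*$.
\item[(b)] For all vectors $v,w$, the function $t\mapsto w^*F\{\bA(t)\}v$ is an exponential sum of type $\log\kappa_\calU$.
\end{enumerate}
\end{lemma}
\begin{proof}
Both parts rest on the identity
\begin{equation}\label{eq:resolvent}
 (x_jI-A_j(t))^{-1}=e^{\ii tX_j}(x_jI-C_j)^{-1}e^{-\ii tX_j}.
\end{equation}
Inserting it into~\eqref{eq:def} gives
\[
 F\{\bA(t)\}=(I\otimes V)\,F\{\bC\}\,(I\otimes V^{-1}),\qquad V=e^{\ii tX_d}\otimes\cdots\otimes e^{\ii tX_1}.
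\]
Since $V$ is unitary for real $t$, this proves (a).

For (b), we use an orthonormal eigenbasis of each $X_j$. Every entry of~\eqref{eq:resolvent} is then a function of $x_j$ multiplied by $e^{\ii t(\lambda-\lambda')}$, where $\lambda,\lambda'$ are eigenvalues of $X_j$. By Lemma~\ref{lem:paulsen}, $|\lambda-\lambda'|\le\log\kappa(A_j)$. Consider one term $F_u$ of~\eqref{eq:order}. For $j\notin u$, the function $F_u$ does not depend on $x_j$. The integration over $\Gamma_j$ therefore turns the $j$th resolvent into the identity matrix, which does not depend on $t$. Consequently, every entry of $F_u\{\bA(t)\}$ is a constant times $e^{\ii\omega t}$ with
\[
 |\omega|\le\sum_{j\in u}\log\kappa(A_j)\le\log\kappa_\calU .
\]
Summing over $u$ does not increase the type.
\end{proof}

\begin{theorem}\label{thm:main}
If $F$ is subordinate to $\calU$, then
\begin{equation}\label{eq:exact}
 \|F\{\bA\}\|_2\le\kappa_\calU\,\|F\|_W .
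\end{equation}
For any given $\bA$ and $\calU$, no smaller constant works for all matrix-valued $F$ subordinate to $\calU$. In particular, every $F$ of order at most $k$ satisfies
\[
 \|F\{\bA\}\|_2\le2^k\,\|F\|_W .
\]
\end{theorem}
\begin{proof}
Let $v,w$ be unit vectors and $\varphi(t)=w^*F\{\bA(t)\}v$. For real $t$, Lemma~\ref{lem:family}\,(a) and Lemma~\ref{lem:contractive} show that
\[
 |\varphi(t)|\le\|F\{\bC\}\|_2\le\|F\|_W .
\]
By Lemma~\ref{lem:family}\,(b) and Lemma~\ref{lem:bernstein}, it follows that $|w^*F\{\bA\}v|=|\varphi(\ii)|\le\kappa_\calU\|F\|_W$. This proves~\eqref{eq:exact}.

To show optimality, fix $u\in\calU$ and let $F(x)=\bigotimes_{j\in u}G_j(x_j)$ with matrix polynomials $G_j$. Up to permutations of rows and columns, $F\{\bA\}$ is the Kronecker product of the matrices $G_j(A_j)$ and an identity matrix. Hence
\[
 \frac{\|F\{\bA\}\|_2}{\|F\|_W}=\prod_{j\in u}\frac{\|G_j(A_j)\|_2}{\|G_j\|_{W_j}},
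\]
and the supremum of the right-hand side is $\prod_{j\in u}\kappa(A_j)$. The last claim follows from~\eqref{eq:kappa}.
\end{proof}

Since normal matrices have $\kappa(A_j)=1$, it suffices to count the non-normal variables in each term of~\eqref{eq:order}.

\section{Extension to functions of high order}\label{sec:extension}

For an arbitrary function $F$ analytic near $W$, let $\varepsilon_k(F)$ be the infimum of $\|F-G\|_W$ over all $G$ of order at most $k$. If these errors decay slightly faster than $2^{-k}$, the bound is still free of $d$.

\begin{corollary}
For every $F$ analytic near $W$,
\[
 \|F\{\bA\}\|_2\le\|F\|_W+3\sum_{k=0}^{d-1}2^k\varepsilon_k(F).
\]
\end{corollary}
\begin{proof}
Let $G_k$ have order at most $k$, with $G_d=F$, and put $\delta_k=\|F-G_k\|_W$. Applying Theorem~\ref{thm:main} to each term of $F=G_0+\sum_{k=1}^d(G_k-G_{k-1})$ gives
\[
 \|F\{\bA\}\|_2\le\|F\|_W+\delta_0+\sum_{k=1}^d2^k(\delta_k+\delta_{k-1})=\|F\|_W+3\sum_{k=0}^{d-1}2^k\delta_k .
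\]
It remains to take the infimum over $G_0,\ldots,G_{d-1}$.
\end{proof}

The weights $2^k$ cannot be replaced by a sequence that is $o(2^k)$. Indeed, for $A_j=N$ and $f=x_1\cdots x_d$, the left-hand side equals $2^d$ while $\varepsilon_k(f)\le1$.

Another source of functions of high order is composition. The inverse or the exponential of $f\{\bA\}$ corresponds to $1/f$ or $e^f$, and these typically have order $d$ even if $f$ has order one. They can be controlled through the numerical range of $f\{\bA\}$.

\begin{theorem}\label{thm:range}
Let $F$ be square and subordinate to $\calU$. Let $\Lambda$ be a compact convex set with more than one point that contains $W(F(x))$ for all $x\in W$. Then
\[
 W(F\{\bA\})\subset\Lambda_{\kappa_\calU}.
\]
In particular, if $F$ has order at most $k$, then $W(F\{\bA\})\subset\Lambda_{2^k}$, and every $g$ analytic near $\Lambda_{2^k}$ satisfies
\begin{equation}\label{eq:composition}
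 \|g(F\{\bA\})\|_2\le2\,\|g\|_{\Lambda_{2^k}} .
\end{equation}
\end{theorem}
\begin{proof}
Let $v$ be a unit vector and $\varphi(t)=v^*F\{\bA(t)\}v$. Lemma~\ref{lem:family}\,(a) and Lemma~\ref{lem:contractive} give $\varphi(\R)\subset W(F\{\bC\})\subset\Lambda$. By Lemma~\ref{lem:family}\,(b) and Lemma~\ref{lem:bernstein}, we obtain $v^*F\{\bA\}v=\varphi(\ii)\in\Lambda_{\kappa_\calU}$. For order at most $k$ we have $\kappa_\calU\le2^k$, and~\eqref{eq:composition} is Crouzeix's inequality for the matrix $F\{\bA\}$.
\end{proof}

For matrix-valued $F$, the level $2^k$ is exactly the threshold at which the dependence on $d$ disappears. To see this, let $d=k\ell$, $A_j=N$, and $\Lambda=\D$. Split the variables into $\ell$ groups of size $k$, and let $z_l$ be the product of the variables in the $l$th group. With the unit vectors $e_l\in\C^{\ell+1}$, define
\[
 F(x)=\sum_{l=1}^{\ell}z_l\,e_{l+1}e_l^T .
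\]
This function has order at most $k$, and $\|F\|_W=1$, so $W(F(x))\subset\Lambda$ on $W$. Moreover, $F\{\bA\}^\ell=e_{\ell+1}e_1^T\otimes N^{\otimes d}$. For $g(w)=w^\ell$ we conclude that
\[
 \|g(F\{\bA\})\|_2=2^d=(2^k/R)^{d/k}\,\|g\|_{\Lambda_R}.
\]
Thus any level $1\le R<2^k$ forces a constant that grows exponentially in $d$.

For scalar functions, the same happens at least for $1\le R<\omega:=(2^k+2^{-k})/2$. We use a M\"obius map, as in~\cite{Drury}. Let
\[
 b(z)=\frac{z+a}{1+az},\qquad a=2^{-k},\qquad f(x)=\frac1\ell\sum_{l=1}^\ell b(z_l),
\]
so that $f(W)\subset\D$. The matrix $T=N^{\otimes k}$ satisfies $T^2=0$ and $\|T\|_2=2^k$. Hence $b(T)=aI+(1-a^2)T$, and the largest eigenvalue of its Hermitian part is $a+(1-a^2)2^{k-1}=\omega$. For a sufficiently small $s>0$, it follows that $\|e^{sb(T)}\|_2=1+s\omega+O(s^2)>e^{sR}$. The function $g(w)=e^{\ell sw}$ then gives
\[
 \frac{\|g(f\{\bA\})\|_2}{\|g\|_{\Lambda_R}}=\big(e^{-sR}\|e^{sb(T)}\|_2\big)^{\ell},
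\]
which grows exponentially in $\ell=d/k$. In particular, Starke's observation on $g(x_1+\cdots+x_d)$ does not carry over to nonlinear summands unless $\Lambda$ is enlarged. We have not determined the optimal level for scalar functions, which lies between $\omega$ and $2^k$.

\section{Application to derivatives of multivariate matrix functions}\label{sec:derivatives}

For a scalar function $f$ and perturbations $\Delta_j\in\C^{n_j\times n_j}$, the Fr\'echet derivative is given by
\[
 Df\{\bA\}(\Delta)=\frac{\mathrm d}{\mathrm ds}\,f\{A_1+s\Delta_1,\ldots,A_d+s\Delta_d\}\Big|_{s=0}.
\]
For $d=1$, it was estimated in~\cite{CK} by the maximum of $|f'|$ on the numerical range. For general $d$, the row vector $\nabla f=[\partial_1f,\ldots,\partial_df]$ takes the place of $f'$. Since matrices of different sizes are compared, we use the normalized Frobenius norm $|Y|=\|Y\|_F/\sqrt n$ for $Y\in\C^{n\times n}$.

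\begin{corollary}
If $f$ has order at most $k$, then
\[
 |Df\{\bA\}(\Delta)|\le2^k\,\|\nabla f\|_W\,\Big(\sum_{j=1}^d|\Delta_j|^2\Big)^{1/2}.
\]
\end{corollary}
\begin{proof}
For $0\le\tau\le1$, consider the linear operator
\[
 B_j(\tau):Y\mapsto\tau A_jY+(1-\tau)YA_j
\]
on $\C^{n_j\times n_j}$. Its matrix representation is $\tau I\otimes A_j+(1-\tau)A_j^T\otimes I$. Since $W(A_j^T)=W_j$ is convex, $W(B_j(\tau))\subset W_j$. Let $\bB(\tau)=(B_1(\tau),\ldots,B_d(\tau))$ and $n=n_1\cdots n_d$. The Kronecker product identifies the tensor product of the spaces $\C^{n_j\times n_j}$ isometrically with $\C^{n\times n}$, so functions of $\bB(\tau)$ act on $n\times n$ matrices. With $\widetilde\Delta_j=I\otimes\cdots\otimes\Delta_j\otimes\cdots\otimes I$, we claim that
\begin{equation}\label{eq:genocchi}
 Df\{\bA\}(\Delta)=\int_0^1\sum_{j=1}^d(\partial_jf)\{\bB(\tau)\}\,\widetilde\Delta_j\dd\tau .
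\end{equation}
For a monomial, this follows from the product rule, from $B_j(\tau)^pI=A_j^p$, and from the Hermite-Genocchi formula
\[
 \int_0^1p\,B_j(\tau)^{p-1}\Delta_j\dd\tau=\sum_{q=0}^{p-1}A_j^q\Delta_jA_j^{p-1-q}.
\]
A general $f$ is a uniform limit of polynomials on a neighborhood of $W$, and both sides of~\eqref{eq:genocchi} pass to the limit by~\eqref{eq:def}.

The integrand in~\eqref{eq:genocchi} is the block row $(\nabla f)\{\bB(\tau)\}$ applied to the tuple $(\widetilde\Delta_1,\ldots,\widetilde\Delta_d)$. As $\nabla f$ has order at most $k$, Theorem~\ref{thm:main} bounds the norm of this block row by $2^k\|\nabla f\|_W$. The result follows from $|\widetilde\Delta_j|=|\Delta_j|$.
\end{proof}

\section{Application to tensorized Krylov subspace methods}\label{sec:krylov}

Consider the task of approximating $f\{\bA\}c$ for a scalar function $f$ and a nonzero vector $c=c_d\otimes\cdots\otimes c_1$. Let $U_j$ be the Arnoldi basis of the Krylov subspace $\operatorname{span}\{c_j,A_jc_j,\ldots,A_j^{m-1}c_j\}$. Put $H_j=U_j^*A_jU_j$, $\bH=(H_1,\ldots,H_d)$, and $U=U_d\otimes\cdots\otimes U_1$. The tensorized Arnoldi method~\cite{Kressner,KT} returns
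\[
 y_m=U\,f\{\bH\}\,U^*c .
\]
If $f$ has order at most $k$, each term $f_u\{\bH\}U^*c$ has at most $m^k$ nonzero entries, so the method remains feasible for large $d$. We show that the error also admits a bound free of $d$. Besides Theorem~\ref{thm:main}, this requires a polynomial approximation estimate free of $d$. We derive it from the following lemma, which is an inequality of the type studied in~\cite{BKSVZ,DGMMM}.

\begin{lemma}\label{lem:measures}
Let $E=E_1\times\cdots\times E_d$ with compact sets $E_j\subset\C$, and let $f$ be a sum of continuous functions on $E$, each depending on at most $k$ variables. Let $\mu_j$ be complex measures on $E_j$ with $\mu_j(E_j)=1$ and total variation at most $\cosh\tau$, where $\tau\ge0$. Then
\[
 \Big|\int_Ef\dd\mu_1\cdots\mathrm d\mu_d\Big|\le e^{k\tau}\|f\|_E .
\]
\end{lemma}
\begin{proof}
We embed each $\mu_j$ in a family $\mu_j^t$, $t\in\C$. Let $L=\cosh\tau_j$, with $0\le\tau_j\le\tau$, be the total variation of $\mu_j$. If $L=1$, then $\mu_j$ is a probability measure and we set $\mu_j^t=\mu_j$. Otherwise, write $\mathrm d\mu_j=(a+\ii b)\dd|\mu_j|$ with real functions satisfying $a^2+b^2=1$, and set
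\[
 \mathrm d\mu_j^t=\frac{L-a+(La-1)\cos(\tau_jt)+\sqrt{L^2-1}\;b\sin(\tau_jt)}{L^2-1}\dd|\mu_j| .
\]
Substituting $t=\ii$ gives $\mu_j^{\ii}=\mu_j$. Because $\int a\dd|\mu_j|=1$ and $\int b\dd|\mu_j|=0$, we have $\mu_j^t(E_j)=1$ for all $t$. Because $(La-1)^2+(L^2-1)b^2=(L-a)^2$, the measure $\mu_j^t$ is nonnegative for real $t$.

It follows that $\varphi(t)=\int_Ef\dd\mu_1^t\cdots\mathrm d\mu_d^t$ is bounded by $\|f\|_E$ on $\R$. In each term of $f$, all but at most $k$ of the measures integrate to one. Hence $\varphi$ is an exponential sum of type $k\tau$, and Lemma~\ref{lem:bernstein} completes the proof.
\end{proof}

For total variation $2$, the lemma gives the constant $(2+\sqrt3)^k$, and this base cannot be improved. Indeed, take $E_j=[-1,1]$, $\mu_j=\frac32\delta_1-\frac12\delta_{-1}$, and $f=T_k(\frac1d\sum_jx_j)$ with the Chebyshev polynomial $T_k$. Then $\|f\|_E=1$, and the integral tends to $T_k(2)\ge\frac12(2+\sqrt3)^k$ as $d\to\infty$. This contrasts with the base $2$ in Theorem~\ref{thm:main}.

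\begin{corollary}
Let $f$ have order at most $k$, where $k\ge1$. Then
\begin{equation}\label{eq:krylov}
 \|f\{\bA\}c-y_m\|_2\le2^{k+1}\|c\|_2\,\inf_p\|f-p\|_W,
\end{equation}
where $p$ ranges over the polynomials of order at most $k$ and of degree less than $m$ in each variable. Suppose in addition that no $W_j$ is a single point and that, for some $R>1$, the terms $f_u$ are analytic near $E=(W_1)_R\times\cdots\times(W_d)_R$. Then
\begin{equation}\label{eq:rate}
 \|f\{\bA\}c-y_m\|_2\le\frac{2^{k+5}k^2}{R-1}\,R^{1-m}\,\|c\|_2\,\|f\|_E .
\end{equation}
\end{corollary}
\begin{proof}
The first part follows the argument for two variables in~\cite{CK,Kressner}. We have $A_j^qc_j=U_jH_j^qU_j^*c_j$ for $q<m$, and hence $p\{\bA\}c=Up\{\bH\}U^*c$. Therefore
\[
 f\{\bA\}c-y_m=(f-p)\{\bA\}c-U(f-p)\{\bH\}U^*c .
\]
Since $f-p$ has order at most $k$ and $W(H_j)\subset W_j$, two applications of Theorem~\ref{thm:main} give~\eqref{eq:krylov}.

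For the second part, put $\eta=2R^{1-m}/(R-1)$. It suffices to find an admissible polynomial $p$ with
\begin{equation}\label{eq:approx}
 \|f-p\|_W\le8k^2\eta\,\|f\|_E .
\end{equation}
If $2k^2\eta>1$, we can take $p=0$. Assume therefore that $\rho:=1/(2k^2\eta)\ge1$.

Let $\Phi_j$ be the exterior conformal map of $W_j$, and let $\phi_{j,q}$ be the associated Faber polynomials. A function $h$ analytic near $(W_j)_R$ has on $W_j$ the expansion
\[
 h=\sum_{q\ge0}a_q(h)\phi_{j,q},\qquad a_q(h)=\frac1{2\pi\ii}\oint_{|w|=R}h(\Phi_j^{-1}(w))\frac{\mathrm dw}{w^{q+1}} .
\]
The convexity of $W_j$ implies $\|\phi_{j,q}\|_{W_j}\le2$; see~\cite{KP}. Let $P_jh$ be the sum of the terms with $q<m$, and note that $P_j1=1$. Then, for every $x_j\in W_j$, there is a measure $\nu_j$ on $(W_j)_R$ such that
\[
 (P_jh)(x_j)=h(x_j)+\int h\dd\nu_j\qquad\text{for all such }h.
\]
This measure has total mass zero and total variation at most $2\sum_{q\ge m}R^{-q}=\eta$.

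Let $p$ be obtained from $f$ by applying $P_j$ in the variable $x_j$, for each $j$. It has degree less than $m$ in each variable, and it has order at most $k$ because $P_j1=1$. For fixed $x\in W$, the polynomial
\[
 \psi(s)=\int_Ef\dd(\delta_{x_1}+s\nu_1)\cdots\mathrm d(\delta_{x_d}+s\nu_d)
\]
satisfies $\psi(0)=f(x)$ and $\psi(1)=p(x)$. For complex $s$ with $|s|\le\rho$, each measure $\delta_{x_j}+s\nu_j$ has mass one and total variation at most $1+1/(2k^2)\le\cosh(1/k)$. Lemma~\ref{lem:measures} thus gives $|\psi(s)|\le e\|f\|_E$ on this disc. By the Schwarz lemma,
\[
 |p(x)-f(x)|=|\psi(1)-\psi(0)|\le\frac{e+1}{\rho}\,\|f\|_E\le8k^2\eta\,\|f\|_E .
\]
This proves~\eqref{eq:approx}, and~\eqref{eq:rate} follows from~\eqref{eq:krylov}.
\end{proof}

\begin{thebibliography}{99}

\bibitem{AKL}
{\sc I.~Arad, T.~Kuwahara, and Z.~Landau}, {\em Connecting global and local energy distributions in quantum spin models on a lattice}, J. Stat. Mech. (2016), 033301.

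\bibitem{BKSVZ}
{\sc L.~Becker, O.~Klein, J.~Slote, A.~Volberg, and H.~Zhang}, {\em Dimension-free discretizations of the uniform norm by small product sets}, arXiv:2310.07926.

\bibitem{BSVZ}
{\sc L.~Becker, J.~Slote, A.~Volberg, and H.~Zhang}, {\em Approximating the operator norm of local {H}amiltonians via few quantum states}, arXiv:2509.11979, 2025.

\bibitem{Boas}
{\sc R.~P. Boas}, {\em Entire functions}, Academic Press, New York, 1954.

\bibitem{CMO}
{\sc R.~E. Caflisch, W.~Morokoff, and A.~B. Owen}, {\em Valuation of mortgage-backed securities using {B}rownian bridges to reduce effective dimension}, J. Comput. Finance, 1 (1997), pp.~27--46.

\bibitem{CK}
{\sc M.~Crouzeix and D.~Kressner}, {\em A bivariate extension of the {C}rouzeix-{P}alencia result with an application to {F}r\'echet derivatives of matrix functions}, arXiv:2007.09784, 2020.

\bibitem{CP}
{\sc M.~Crouzeix and C.~Palencia}, {\em The numerical range is a $(1+\sqrt2)$-spectral set}, SIAM J. Matrix Anal. Appl., 38 (2017), pp.~649--655.

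\bibitem{DGMMM}
{\sc A.~Defant, D.~Galicer, M.~Mansilla, M.~Masty{\l}o, and S.~Muro}, {\em Support-sensitive {B}ohnenblust-{H}ille inequalities and local invariants on {H}amming schemes}, arXiv:2607.05594, 2026.

\bibitem{Drury}
{\sc S.~W. Drury}, {\em Symbolic calculus of operators with unit numerical radius}, Linear Algebra Appl., 428 (2008), pp.~2061--2069.

\bibitem{Jin}
{\sc S.~Jin}, {\em The numerical range is a 2-spectral set}, Preprints.org, 2026, \url{https://doi.org/10.20944/preprints202607.1919.v4}.

\bibitem{KP}
{\sc T.~K\H{o}vari and Ch.~Pommerenke}, {\em On {F}aber polynomials and {F}aber expansions}, Math. Z., 99 (1967), pp.~193--206.

\bibitem{Kressner}
{\sc D.~Kressner}, {\em A {K}rylov subspace method for the approximation of bivariate matrix functions}, in Structured matrices in numerical linear algebra, vol.~30 of Springer INdAM Ser., Springer, Cham, 2019, pp.~197--214.

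\bibitem{KT}
{\sc D.~Kressner and C.~Tobler}, {\em Krylov subspace methods for linear systems with tensor product structure}, SIAM J. Matrix Anal. Appl., 31 (2010), pp.~1688--1714.

\bibitem{LS}
{\sc E.~Lorist and F.~L. Schwenninger}, {\em A solution to {C}rouzeix's conjecture}, arXiv:2608.03841, 2026.

\bibitem{OpenAI}
{\sc OpenAI}, {\em The complete {C}rouzeix theorem: optimal similarity and a common positive boundary representation}, preprint, September 2026, \url{https://github.com/openai/math}.

\bibitem{Paulsen}
{\sc V.~Paulsen}, {\em Completely bounded maps and operator algebras}, Cambridge University Press, Cambridge, 2002.

\bibitem{Ransford}
{\sc T.~Ransford}, {\em Potential theory in the complex plane}, Cambridge University Press, Cambridge, 1995.

\bibitem{Starke}
{\sc G.~Starke}, {\em Fields of values and the {ADI} method for nonnormal matrices}, Linear Algebra Appl., 180 (1993), pp.~199--218.

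\end{thebibliography}

\end{document}
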